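\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\mathbf{s}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Interspike intervals of a renewal-driven neuron whose inhibitory autapse conveys any number of impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-adaptive spiking neurons that need at least two impulses to fire and are stimulated with a renewal stream with probability density function (PDF) $p^{in}$. Output spikes return after a fixed delay $\Delta$ through a line that holds up to $m$ impulses, $1\le m\le\infty$. Each returning impulse keeps the neuron at rest for an independent random time, possibly zero. For $m=1$ and momentary inhibition, Shchur and Vidybida found the stationary PDF $p(t)$ of interspike intervals (ISIs) under the condition $\int_0^\Delta p^0+\Delta\sup_{[0,\Delta]}p^0<1$, where $p^0$ is the ISI PDF without feedback. We prove that $\int_0^\Delta p^0<1$ suffices for every $m$ and every law of the inhibition time. The stationary regime is then unique and is approached geometrically fast, and $p(t)$ is an exact series in $p^{in}$ and $p^0$. This covers every delay if the input intervals are unbounded. The new condition means $\Delta<L$, where $L$ is the upper end of the support of $p^0$. For each $m\ge2$ and $c>1$, uniqueness fails in some model with $\Delta<cL$. With no condition on the delay, the number of ergodic regimes is finite and obeys an explicit bound. For $m=1$ this number is one, and the formula for $p(t)$ always holds.
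\end{abstract}

\section{Introduction}

Many inhibitory neurons of the cortex form synapses onto themselves. These autapses are functional in fast-spiking interneurons \cite{Bacci} and are a major source of inhibition in parvalbumin-expressing cells \cite{Deleuze}. A spike sent along an autapse comes back with a delay, so a rapidly firing cell may have several spikes on their way at once. Rapid firing can also prolong autaptic inhibition through asynchronous release \cite{Manseau}. Moreover, the spike trains that stimulate cortical neurons are random and often non-Poissonian \cite{Maimon}.

An exact ISI distribution under delayed self-inhibition was obtained for the binding neuron with Poisson input in \cite{VK}, and for a class of neurons with Poisson input in \cite{VS}. The closest work, and the most general one known to us, is that of Shchur and Vidybida \cite{SV}, who treat renewal input. They express the stationary ISI PDF $p(t)$ through the input PDF $p^{in}$ and the ISI PDF $p^0$ of the neuron without feedback, provided that the delay $\Delta$ satisfies
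\begin{equation}\label{old}
\int_0^\Delta p^0(t)\,dt+\Delta\sup_{[0,\Delta]}p^0<1 .
\end{equation}
In their example, with threshold 2 and Erlang-2 input with parameter $\lambda$, this fails once $\lambda\Delta\ge3$. All three papers assume that inhibition is momentary and that the line holds one impulse only, so that a spike fired while the line is busy never returns.

Lines without that restriction have been studied in other settings. Deterministic neurons with delayed feedback can have many coexisting firing patterns \cite{Foss,MaWu,Klinshov}. For self-inhibiting Hawkes processes with bounded memory, limit theorems have been derived from regeneration after a long silence \cite{Costa,Cattiaux}.

In this paper the line has an arbitrary capacity $m\le\infty$, and inhibition has an arbitrary random duration. We find $p(t)$ exactly, from $p^{in}$, $p^0$ and the parameters of the feedback, under the single condition
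\begin{equation}\label{new}
\int_0^\Delta p^0(t)\,dt<1,
\end{equation}
see Theorem \ref{main} in Sect.~\ref{general}. Condition (\ref{new}) holds for all delays when the input intervals are unbounded, for instance gamma or lognormal.

In Sect.~\ref{long} we drop (\ref{new}) as well. For $m=1$ the formula remains valid, and we determine exactly when the stationary regime is approached. For $m\ge2$, several regimes with different ISI PDFs can coexist despite the randomness of the input. We bound their number and show that (\ref{new}) is optimal for the class as a whole. In Sect.~\ref{segment} we study the model invariant initial part of $p(t)$. The proofs concerning convergence and the number of regimes are given in Appendices \ref{appA} and \ref{appB}.

We use the times-to-live of impulses as the state of the system, as in \cite{VK,VS,SV}, together with the classical methods of regeneration and of Doeblin. The new ingredients are a decomposition of an ISI into trials, two estimates that are uniform in the content of the line (Lemmas \ref{silence} and \ref{dom}), and the examples that show sharpness.

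\section{Methods}\label{methods}

The intervals between input impulses are independent and have a PDF $p^{in}$ on $(0,\infty)$. No continuity, boundedness or moment assumption is made.

The neurons are those of \cite{SV}. They are deterministic, fire only when an input impulse arrives, return to rest after firing, and stay at rest until the next input. Formally, let a resting neuron receive an impulse at time $x$, and let $\xi_1,\xi_2,\dots$ be the subsequent input intervals. In the absence of inhibition the neuron first fires at $x+Q$, where
\[
Q=\xi_1+\dots+\xi_\nu
\]
and $\nu\ge1$ is a fixed, almost surely finite stopping time of the sequence $(\xi_j)$. The inequality $\nu\ge1$ says that one impulse is not enough to fire. The variable $Q$ has a PDF $q$, denoted $p^{o\_if}$ in \cite{Vif,SV}. As noted in \cite{Vif}, $p^0=p^{in}*q$, so the Laplace transforms satisfy
\begin{equation}\label{q}
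\mathcal L\{q\}=\mathcal L\{p^0\}/\mathcal L\{p^{in}\}.
\end{equation}

The feedback line has delay $\Delta>0$ and capacity $m\in\{1,2,\dots,\infty\}$. A spike is \emph{accepted} by the line if the line holds fewer than $m$ impulses, and is \emph{rejected} otherwise. Both kinds are output spikes. An impulse accepted at time $x$ leaves the line at $x+\Delta$, resets the neuron, and keeps it at rest during $[x+\Delta,x+\Delta+\theta]$. The input stream goes on during this interval but has no effect. The durations $\theta\in[0,\infty)$ of different impulses are identically distributed, and independent of each other and of the input. The model of \cite{SV} is the case $m=1$, $\theta=0$.

We call a neuron \emph{monotone} if, starting from rest and for a given input, inhibition cannot make its first spike earlier. The perfect integrator, the leaky integrate-and-fire neuron and the binding neuron are monotone, because up to the first spike inhibition only removes excitation.

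Just after a spike the neuron is at rest, no inhibition is acting, and the input starts anew. The line is not empty. Its state is the finite set $\s\subset(0,\Delta]$ of \emph{times-to-live}, that is, the times its impulses need to reach the neuron. After an ISI of length $t$ the state becomes $\Phi(\s,t)$, which is the set $\{s-t:s\in\s,\ s>t\}$, with $\Delta$ added if this set has fewer than $m$ elements. Put $\oo=\{\Delta\}$. Then
\begin{equation}\label{regen}
\Phi(\s,t)=\oo\quad\Longleftrightarrow\quad t\ge\max\s .
\end{equation}
The durations $\theta$ of the impulses still in the line have not yet affected anything. Hence the states $\s_0,\s_1,\dots$ after successive spikes form a Markov chain. We denote its kernel by $K$, the law of $\s_n$ by $f_n$, and the successive ISIs by $I_1,I_2,\dots$

We also use the following notation:
\[
u=\sum_{j\ge1}(p^{in})^{*j},\qquad v=u*q,\qquad V_0=1,\qquad V_k=\int_0^\Delta v^{*k}(t)\,dt ,\qquad P^0(t)=\int_t^\infty p^0(x)\,dx .
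\]
The renewal density $u$ is locally integrable, and so is $v$. Given $\eta>0$, choose $z>0$ with $\int_0^\Delta e^{-zt}v(t)\,dt\le\eta$. Then $V_k\le e^{z\Delta}\eta^k$, so $V_k$ decays faster than any geometric sequence. The lower and upper ends of the support of $p^0$ are $\ell$ and $L\le\infty$. Thus (\ref{new}) means $\Delta<L$. The distance between two laws, or their PDFs, is $\|f-f'\|=\sup_B|f(B)-f'(B)|$. Equalities between densities hold almost everywhere.

\section{Results}

\subsection{General expression for $p(t)$ with a line of any capacity}\label{general}

Let $p(t|\s)$ be the PDF of an ISI that starts in the state $\s$. If $f$ is a stationary law of the chain, the corresponding ISI PDF is
\begin{equation}\label{pt}
p(t)=\int f(d\s)\,p(t|\s).
\end{equation}
Put $w_0(t)=p(t|\oo)$ and
\begin{equation}\label{wn}
w_n(t)=\int\limits_0^{\max\s_0}\!dt_1\,p(t_1|\s_0)\cdots\!\!\int\limits_0^{\max\s_{n-1}}\!\!dt_n\,p(t_n|\s_{n-1})\;p(t|\s_n),
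\qquad c_n=\int_0^\infty w_n(t)\,dt,
\end{equation}
where $\s_0=\oo$ and $\s_j=\Phi(\s_{j-1},t_j)$.

\begin{theorem}\label{main}
Assume (\ref{new}). There is $\beta>0$, depending only on $p^{in}$, $p^0$ and $\Delta$, such that the following holds for every capacity $m\le\infty$ and every law of $\theta$.
\begin{enumerate}
\item[(i)] The stationary law $f$ exists and is unique, and $\|f_n-f\|\le(1-\beta)^n$ for every $f_0$.
\item[(ii)] The stationary ISI PDF is
\begin{equation}\label{series}
p(t)=a\sum_{n\ge0}w_n(t),\qquad a=\Big(\sum_{n\ge0}c_n\Big)^{-1},
\end{equation}
with $p(t|\s)$ given by Eqs.~(\ref{h})--(\ref{pts}) below. Keeping only the first $n\ge1$ terms of both sums gives a PDF within distance $(1-\beta)^n$ of $p$.
\item[(iii)] The stationary PDFs for capacities $m<\infty$ and $\infty$ satisfy $\|p_m-p_\infty\|\le V_m/\beta$.
\end{enumerate}
For a monotone neuron one may take $\beta=P^0(\Delta)$ and replace $V_m$ by $\int_0^\Delta(p^0)^{*m}$.
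\end{theorem}

Here we derive $p(t|\s)$, which does not require (\ref{new}). The rest of the proof, including an explicit $\beta$, is in Appendix \ref{appA}.

Let an ISI start at time $0$ in the state $\s=\{s_1,\dots,s_k\}$, and condition on the durations $\theta_1,\dots,\theta_k$. Until the next spike, the neuron is inhibited exactly on the set $\RR=\bigcup_i[s_i,s_i+\theta_i]$. Let
\[
\rho(x)=\inf\big(\RR\cap[x,\infty)\big),\qquad \inf\emptyset=\infty .
\]
We divide the ISI into \emph{trials}. The first trial starts at the first input impulse. A trial that starts at $x$ has its own variable $Q$, computed from the input intervals after $x$, and has two mutually exclusive outcomes.
\begin{enumerate}
\item If $x+Q<\rho(x)$, the trial succeeds and the ISI ends at $x+Q$.
\item Otherwise the trial fails. The neuron is at rest at $\rho(x)$, and the next trial starts at the first input impulse after $\rho(x)$.
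\end{enumerate}
In particular, a trial that starts inside $\RR$ fails at once. Only finitely many trials start before $\max\RR$, and a trial that starts later succeeds. So the ISI is almost surely finite.

Suppose that an input impulse occurs at time $0$, and let $c\ge0$. Conditioning on the last impulse in $[0,c]$ shows that the time of the first impulse after $c$ has the PDF
\begin{equation}\label{h}
h(c,y)=p^{in}(y)+\int_0^c dx\,u(x)\,p^{in}(y-x),\qquad y>c .
\end{equation}
The input starts anew at $Q$, because $\nu$ is a stopping time. Subtracting the contribution of $\{Q<c\}$ therefore leaves the density of the same time on the event $\{Q\ge c\}$:
\begin{equation}\label{b}
b(c,y)=h(c,y)-\int_0^c dx\,q(x)\,h(c-x,y-x),\qquad y>c .
\end{equation}
The input also starts anew at the beginning of each trial. Hence the density $\alpha_j(y)$ of the event that a $j$-th trial takes place and starts at $y$ obeys
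\begin{equation}\label{alpha}
\alpha_1=p^{in},\qquad
\alpha_{j+1}(y)=\int_{\{x>0:\ \rho(x)<y\}}dx\,\alpha_j(x)\,b\big(\rho(x)-x,\,y-x\big).
\end{equation}
Summing over the successful trial and averaging over the durations, we obtain
\begin{equation}\label{pts}
p(t|\s)=\Ex_\theta\,p_\RR(t),\qquad
p_\RR(t)=\sum_{j\ge1}\int_0^t dx\,\alpha_j(x)\,q(t-x)\,\mathbf 1\{t<\rho(x)\}.
\end{equation}
If $\theta=0$, each failure uses up at least one impulse, so the sum has at most $k+1$ terms.

For $\s=\{s\}$ and $\theta=0$, Eq.~(\ref{alpha}) gives $\alpha_2(y)=\int_0^s(u-v)(x)\,p^{in}(y-x)\,dx$ for $y>s$. Then (\ref{pts}) is Eq.~(3) of \cite{SV}, whose function $\tilde P^0$ equals $u-v$.

The multiple integrals (\ref{wn}) simplify when $\theta$ is constant and either $m=1$ or $\theta\ge\Delta$. (A case like the latter, for a Poisson intensity cancelled after a delay, is computed in \cite{Cattiaux}.) In both cases $\RR$ is a single interval. An ISI either ends before this interval, with density $p^0$, or ends after it and leads to $\oo$. Let $\sigma_0=0,\sigma_1,\sigma_2,\dots$ be the partial sums of independent variables with PDF $p^0$. Then
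\begin{equation}\label{simple}
w_n(t)=\Ex\Big[p_{[\Delta-\sigma_n,\ \Delta+\theta-\sigma_n+\sigma_{\min(n,m-1)}]}(t);\ \sigma_n<\Delta\Big],\qquad c_n=\Prob(\sigma_n<\Delta).
\end{equation}
For $m=1$ and $\theta=0$, Eqs.~(\ref{series}) and (\ref{simple}) give Eqs.~(9) and (10) of \cite{SV}, with $g(s)=a\sum_{n\ge1}(p^0)^{*n}(\Delta-s)$.

In summary, $p(t)$ is obtained in three steps:
\begin{enumerate}
\item find $q$ from Eq.~(\ref{q}), and then $h$ and $b$ from Eqs.~(\ref{h}) and (\ref{b});
\item find $p(t|\s)$ from Eqs.~(\ref{alpha}) and (\ref{pts});
\item substitute it into Eqs.~(\ref{wn}) and (\ref{series}).
\end{enumerate}

\subsection{Stationary regimes for an arbitrary delay}\label{long}

We now impose no condition on $\Delta$. The following theorem is proved in Appendix \ref{appB}.

\begin{theorem}\label{all}
Consider any model of Sect.~\ref{methods}.
\begin{enumerate}
\item[(i)] The stationary laws are the mixtures of finitely many mutually singular ones, $f^{(1)},\dots,f^{(J)}$, called the ergodic regimes. Their number satisfies
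\begin{equation}\label{J}
1\le J\le M:=\sum_{0\le k<m}V_k<\infty .
\end{equation}
From any initial state, the histogram of ISIs converges almost surely, bin by bin, to that of the PDF (\ref{pt}) of one of these regimes.
\item[(ii)] If $m=1$, then $J=1$ and Eq.~(\ref{series}) holds for every $\Delta$. In this case $\|f_n-f\|\to0$ for all $f_0$ if and only if no integer $k\ge2$ satisfies $(k-1)L\le\Delta\le k\ell$.
\end{enumerate}
\end{theorem}

Unconditional uniqueness is special to the one-impulse line. To show this we use the perfect integrator with threshold $N\ge2$, which fires at the $N$-th impulse received since it was last at rest.

\begin{theorem}\label{sharp}
Consider the perfect integrator with threshold $N$ and $\theta=0$. Let $d\ge2$ be an integer, let $\Delta=d-\frac12$, and let $p^{in}$ be any PDF supported in $[1,1+\frac1{2d}]$.
\begin{enumerate}
\item[(i)] If $N\ge3$, $d=N+3$ and $2\le m\le\infty$, there are two ergodic regimes with the ISI PDFs
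\[
(p^{in})^{*(N+1)}\qquad\text{and}\qquad\tfrac12(p^{in})^{*N}+\tfrac12(p^{in})^{*(N+2)},
\]
whose supports are disjoint. Here $\Delta/L\le1+\frac5{2N}$.
\item[(ii)] If $N=2$, $2\le m<\infty$ and $d\ge2m-1$, then $J\ge\frac1m\binom{d-m}{m-1}$. For fixed $m$ and $d\to\infty$, this lower bound is $(1+o(1))M/m$.
\item[(iii)] If $N=2$, $m=\infty$ and $d=5n-1$, then $J\ge\frac1{2n}\binom{2n}{n}$.
\end{enumerate}
\end{theorem}

By (i), for no $m\ge2$ and no $c>1$ can the condition $\Delta<L$ of Theorem \ref{main} be relaxed to $\Delta<cL$. By (ii), the bound (\ref{J}) is asymptotically attained up to the factor $m$. Counting patterns as cyclic words is familiar from deterministic systems, e.g.\ \cite{Klinshov}.

\begin{proof}
Put $\varepsilon=\frac1{2d}$ and number the input impulses. Since $(d-1)(1+\varepsilon)<\Delta<d$, a spike accepted at input $j$ returns between inputs $j+d-1$ and $j+d$, whatever the input intervals are. Measure the age of an impulse in the line by the number of inputs since its emission. The list of these ages and the number of impulses stored in the neuron then evolve as a deterministic finite automaton.

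Take a periodic orbit of this automaton. For each spike of the orbit, collect all states $\s$ whose real ages $\Delta-s$ lie in the intervals $[j,j(1+\varepsilon)]$, one for each integer age $j$ listed at that spike. The resulting set is absorbing for $K$. Different orbits give disjoint sets, because $j=\lfloor\Delta-s\rfloor$. Every nonempty absorbing set has full measure for some $f^{(i)}$, see Appendix \ref{appB}. So $J$ is at least the number of periodic orbits.

Put $D=d+N-1$. Let $(n_i)_{i\in\mathbb Z}$ be integers with $n_{i+k}=n_i+D$ and gaps $g_i=n_{i+1}-n_i\ge N$. Suppose that either $k=m$, or $k\le m$ and all $g_i<2N$. We claim that there is a periodic orbit whose accepted spikes occur exactly at the inputs $n_i$.

Assume that the neuron has just fired at $n_i$ and that the line holds the impulses emitted at $n_{i-k+1},\dots,n_i$. This is a valid state, since the largest age is $D-g_i\le d-1$. The oldest impulse returns between the input $n_{i-k+1}+d-1=n_{i+1}-N$ and the next one. Before that, the neuron fires at those of $n_i+N,n_i+2N,\dots$ that do not exceed $n_{i+1}-N$. There are no such spikes if $g_i<2N$, and they are rejected if $k=m$. No further impulse returns before the input $n_{i+2}-N\ge n_{i+1}$. Hence the neuron fires next at $n_{i+1}$, and this spike is accepted. The claim follows by induction.

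For (i) we have $D=2N+2$. Take $k=2$ and the gaps $(N+1,N+1)$ or $(N,N+2)$. All are smaller than $2N$, so no spike is rejected and the ISIs consist of $g_i$ input intervals. This gives the two PDFs. Also $L\ge N$ and $\Delta=N+\frac52$.

For (ii), take $k=m$. There are $\binom{d-m}{m-1}$ ways to write $d+1$ as an ordered sum of $m$ gaps of size at least 2. Only cyclic shifts of a sum give the same orbit. Further, $v=\sum_{j\ge2}(p^{in})^{*j}$, so $V_k$ is the number of $k$-tuples of integers $\ge2$ with sum at most $d-1$. Thus $V_k=\binom{d-1-k}{k}$ for $k<m$, and $M\sim V_{m-1}=\binom{d-m}{m-1}$.

For (iii), arrange $n$ gaps of size 2 and $n$ gaps of size 3 in any order.
\end{proof}

\subsection{Model invariant segment of $p(t)$ for neurons with threshold $N$}\label{segment}

Following \cite{VS}, we consider neurons with threshold $N\ge2$ and a time $T_N>0$ such that, starting from rest, fewer than $N$ impulses never trigger the neuron, while $N$ impulses that span less than $T_N$ always do. Then $q=(p^{in})^{*(N-1)}$ on $(0,T_N)$, as for the perfect integrator. In this subsection we assume (\ref{new}) and $\Delta\le T_N$.

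Eq.~(\ref{pts}) uses $q$ only on $(0,t)$. By (\ref{regen}), the kernel $K$ uses $p(t|\s)$ only for $t<\Delta$. Hence $f$ is the same as for the perfect integrator with threshold $N$, and so is $p(t)$ for $t<T_N$. This extends the model invariance of \cite{VS,SV} to every capacity and every law of $\theta$.

For $m=\infty$ the invariant segment is longer. In this case $\Delta\in\s$ for $f$-almost every state. A trial that starts before $\Delta$ uses $q$ only on $(0,\Delta)$, and a later one uses it only on $(0,t-\Delta)$. So $p(t)$ is model invariant for $t<\Delta+T_N$. It remains to treat the perfect integrator, which we do in two cases with $\theta=0$.

\paragraph{Unlimited line and Erlang input.}
Let $m=\infty$ and $p^{in}=\mathrm{Er}_r$, where $\mathrm{Er}_k(t)=\lambda^kt^{k-1}e^{-\lambda t}/(k-1)!$. Input impulses are then every $r$-th tick of a Poisson clock with rate $\lambda$. Put $H=rN$. The neuron and the input are described by a counter $Y\in\{0,\dots,H-1\}$. A tick increases $Y$ by one modulo $H$, and the step $H-1\to0$ is a spike. A returning impulse replaces $Y$ by $Y\bmod r$. Introduce the $H\times H$ matrices
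\[
C=\lambda\sum_{j=0}^{H-2}|j\rangle\langle j+1|-\lambda\,\mathrm{Id},\qquad
F=\lambda|H-1\rangle\langle0|,\qquad
R=\sum_{j=0}^{H-1}|j\rangle\langle j\bmod r| .
\]
On the $n$-fold tensor power put $G_n=\sum_{i=1}^nC_i+\sum_{i=1}^{n-1}F_iR_{i+1}$, where a subscript indicates the factor acted on. For $0\le t\le\Delta$ define
\begin{equation}\label{Z}
Z_n(t,j)=\sum_{y_1,\dots,y_{n-1}}\big\langle0,y_1,\dots,y_{n-1},0\big|\,e^{tG_{n+1}}\big(e^{(\Delta-t)(G_n+F_n)}\otimes\mathrm{Id}\big)\big|y_1,\dots,y_{n-1},H-1,j\big\rangle .
\end{equation}
The idea of representing delayed feedback by a cascade of copies of the system is taken from Grimsmo's work on quantum feedback \cite{Grimsmo}.

\begin{theorem}\label{erlang}
For the perfect integrator with $m=\infty$, $\theta=0$, Erlang input and any $\Delta>0$, the ratios $Z_n(t,j)/Z_n(0,0)$ converge to limits $z_j(t)$, geometrically fast and uniformly in $t\in[0,\Delta]$. Moreover,
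\begin{equation}\label{perl}
p(t)=\lambda z_{H-1}(t),\quad t<\Delta;\qquad
p(t)=\sum_{j=0}^{H-1}z_j(\Delta)\,\mathrm{Er}_{H-(j\bmod r)}(t-\Delta),\quad t>\Delta .
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi_j(t,\s)$ be the probability that an ISI started in $\s$ lasts longer than $t$ and that $Y=j$ just before $t$, with $\psi_j(0,\s)=\delta_{j0}$. Spikes occur at rate $\lambda$ when $Y=H-1$, and the last impulse of the line returns at $\Delta$. So (\ref{perl}) holds with $\int f(d\s)\psi_j(t,\s)$ in place of $z_j(t)$. We show that this integral is the stated limit.

Start at time $0$ with $Y=0$ and an empty line, and let $\Lambda(x)$ be the set of times-to-live at time $x$. We claim that
\begin{equation}\label{Zprob}
Z_n(t,j)=\Ex\big[\psi_j\big(t,\Lambda(n\Delta)\cup\{\Delta\}\big);\ Y(n\Delta)=H-1\big].
\end{equation}
Cut $(0,n\Delta)$ into $n$ windows of length $\Delta$. Fix the spike times and the values $y_i=Y(i\Delta)$, with $y_0=0$ and $y_n=H-1$. Their joint density is a product over the windows of elements $\langle y_{i-1}|\cdots|y_i\rangle$ of time-ordered matrix products. These contain $F$ for a spike, $R$ for a return, and $e^{xC}$ for a stretch of length $x$ between such events. The factor $\psi_j$ is a similar element $\langle0|\cdots|j\rangle$, for an $(n+1)$-th window of length $t$ without spikes.

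A spike in window $i$ causes a return at the same offset in window $i+1$. Write the product of the $n+1$ elements as one element of a tensor product, and order all spikes by their offsets. Summing over the spike configurations gives the Dyson series for the generator $G_{n+1}$ at offsets below $t$, followed by that for $(G_n+F_n)\otimes\mathrm{Id}$ at offsets above $t$. This proves (\ref{Zprob}).

The pair $(Y,\Lambda)$ is a Markov process. From any state it is at $(0,\emptyset)$ after time $3\Delta$ with probability at least $e^{-3\lambda\Delta}\min_{1\le k\le H}(\lambda\Delta)^k/k!$. Indeed, it suffices to have no ticks in the first window, exactly enough ticks for one spike in the second, and none in the third. The contraction argument of Appendix \ref{appA} now shows that the law of $(Y,\Lambda)$ converges exponentially fast in total variation to a law $\Pi$. Hence $Z_n(t,j)\to\int\gamma(d\s)\psi_j(t,\s)$, geometrically and uniformly in $t$, where $\gamma(B)=\Pi(Y=H-1,\ \Lambda\cup\{\Delta\}\in B)$.

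Finally, $\lambda\gamma(B)$ is the long-run expected number, per unit time, of spikes that leave the line in a state from $B$. The cycles between visits to $\oo$ are independent and identically distributed. By Appendix \ref{appA}, a cycle contains $f(B)/a$ such spikes on average. Its mean duration $\bar c$ is finite, since each ISI has conditional mean at most $\Delta+H/\lambda$. The renewal-reward theorem gives $\lambda\gamma(B)=f(B)/(a\bar c)$. So $\gamma$ is a positive multiple of $f$, and $Z_n(0,0)$ tends to its total mass.
\end{proof}

Since $H-(j\bmod r)\ge2$, Eq.~(\ref{perl}) gives $p(\Delta+0)=0$. Thus the jump at $t=\Delta$ found in \cite{SV} goes all the way down to zero when the line loses no spikes.

\paragraph{Two-impulse line and Poisson input.}
Let $m=N=2$ and $p^{in}(t)=e^{-t}$, so that $p^0(t)=te^{-t}$. Here the series (\ref{series}) can be summed. Let $\varphi(x)\,dx$ be the mean number of visits to the states $\{\Delta-x,\Delta\}$ in a cycle between visits to $\oo$. From such a state the line is full until time $\Delta-x$. At that time the neuron is reset, and the input has no memory. Therefore
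\[
\varphi(y)=p^0(y)+\int_{\Delta-y}^\Delta dx\,\varphi(x)\,p^0(x+y-\Delta),\qquad 0<y<\Delta .
\]
The integral operator has norm less than one in $L^1$, so the solution is unique. The equation is equivalent to $(\partial_y+1)^2\varphi(y)=\varphi(\Delta-y)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Substitution verifies that
\[
\varphi(y)=\frac{\cosh\omega-\cosh(\omega-\sqrt2\,y)}{\sqrt2\,\sinh\omega},\qquad \omega=\frac{\Delta}{\sqrt2}+\ln(1+\sqrt2).
\]
While the line is full, rejected spikes occur with the renewal density $\frac12(1-e^{-2y})$ of $p^0$. Hence
\[
\frac{p(t)}a=p(t|\oo)+\int_0^\Delta dx\,\varphi(x)\Big(p(t|\{\Delta-x,\Delta\})+\int_0^{\Delta-x}dy\,\frac{1-e^{-2y}}2\,p(t|\{\Delta-x-y,\Delta-y\})\Big),
\]
with $a$ fixed by normalization. All integrands are elementary: if $s_1<\dots<s_i$ are the elements of $\s$ below $t$ and $s_0=0$, then $p(t|\s)=e^{-t}(t-s_i)\prod_{l=1}^i(1+s_l-s_{l-1})$.

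\section{Discussion}

With several impulses in the line, one ISI can be interrupted many times, and a renewal input remembers its past across each interruption. The decomposition into trials shows that no further information about the neuron is needed: for given feedback, $p^{in}$ and $p^0$ determine the kernel $K$ and the conditional law of every ISI.

Theorem \ref{main}(iii) measures the effect of limiting the capacity. For the example simulated in \cite{SV} (binding neuron with threshold 2, Erlang-2 input, $\lambda\Delta=2.5$), it gives $\|p_2-p_\infty\|<6\cdot10^{-3}$ and $\|p_3-p_\infty\|<2\cdot10^{-5}$.

The results have two limitations. In general, (\ref{series}) is a convergent series rather than a finite expression, and its guaranteed rate deteriorates as $P^0(\Delta)\to0$. Also, (\ref{new}) is optimal for the class of models, but we do not claim that it is necessary for each of them. For $m\ge2$ and $\Delta\ge L$ we bound the number of regimes without deciding which models have exactly one.

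\appendix
\section{Convergence to the stationary distribution}\label{appA}

Assume (\ref{new}). Then $\Prob(\xi_0+Q>\Delta)>0$, where $\xi_0$ is an input interval independent of $Q$. This event is the union, over rational $x\ge0$, of the events $\{\xi_0>x,\ Q>\Delta-x\}$. So there is $x_0\ge0$ with $\Prob(\xi_0>x_0)>0$ and $\Prob(Q>\Delta-x_0)>0$. Choose $\delta>0$ such that
\[
\kappa:=\Prob(Q>\Delta-x_0)-\Prob(\xi_0\le\delta)>0,\qquad\text{and put}\qquad
\beta=\Prob(\xi_0>x_0)\,\kappa^{\lceil\Delta/\delta\rceil}.
\]

\begin{lemma}\label{silence}
For every state $\s$, $\int_\Delta^\infty p(t|\s)\,dt\ge\beta$. For a monotone neuron this also holds with $\beta=P^0(\Delta)$.
\end{lemma}

\begin{proof}
The second statement follows from the definition of monotonicity. For the first, fix $\RR$. Call a trial that starts at $x$ \emph{slow} if it either produces a spike later than $\Delta$, or fails and the next trial starts later than $x+\delta$. Whether a trial is slow is known when it succeeds or when the next trial starts.

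If $x>x_0$, the event $\{Q>\Delta-x_0,\ \xi_1>\delta\}$ makes the trial slow, since the next trial cannot start before $x+\xi_1$. So, given the past, such a trial is slow with probability at least $\kappa$.

Put $n=\lceil\Delta/\delta\rceil$. With probability at least $\beta$, the first trial starts after $x_0$, and all of the first $n$ trials that take place are slow. Then either one of them produces a spike later than $\Delta$, or all fail and the next trial starts later than $n\delta\ge\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{silence} and (\ref{regen}), $K(\s,\{\oo\})\ge\beta$ for all $\s$. Thus $K=\beta\delta_\oo+(1-\beta)K'$ with a Markov kernel $K'$, and
\begin{equation}\label{contr}
\|f'K-f''K\|\le(1-\beta)\|f'-f''\|
\end{equation}
for any laws $f'$ and $f''$. The Banach fixed point theorem gives (i).

(ii) Start the chain at $\oo$, and put $\pi_0=\delta_\oo$ and $\pi_n(B)=\Prob(\s_n\in B;\ \s_1,\dots,\s_n\ne\oo)$. By (\ref{regen}) and (\ref{wn}), $w_n(t)=\int\pi_n(d\s)\,p(t|\s)$, and $\pi_n$ has mass $c_n$. Also,
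\[
\pi_nK=\pi_{n+1}+(c_n-c_{n+1})\,\delta_\oo .
\]
Summing over $n$ shows that $f=a\sum_n\pi_n$ is stationary whenever $\sum_nc_n<\infty$. Here $c_{n+1}\le(1-\beta)c_n$, so this is the case, and (\ref{pt}) becomes (\ref{series}). The terms omitted in the truncation have total weight $a\sum_{j\ge0}c_{n+j}\le(1-\beta)^n$, which bounds the error.

(iii) Mark the capacity by a subscript on $K$, and write $f_{[m]}$ for the stationary law. From the same state, $K_m$ and $K_\infty$ produce the same ISI. They also produce the same next state unless the spike is rejected. So $\|f_{[m]}-f_{[m]}K_\infty\|\le\epsilon$, where $\epsilon$ is the stationary probability of rejection.

If $I_1+\dots+I_m\ge\Delta$, all initial impulses have left the line by the $m$-th spike and at most $m-1$ have entered, so this spike is accepted. Hence $\epsilon\le\Prob(I_1+\dots+I_m<\Delta)\le V_m$, by Lemma \ref{dom} below. For a monotone neuron each ISI, given the past, stochastically dominates a variable with PDF $p^0$, so $\epsilon\le\int_0^\Delta(p^0)^{*m}$. By (\ref{contr}),
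\[
\|f_{[m]}-f_{[\infty]}\|\le\epsilon+(1-\beta)\|f_{[m]}-f_{[\infty]}\| .
\]
Since $p(t|\s)$ does not depend on $m$, we get $\|p_m-p_\infty\|\le\epsilon/\beta$.
\end{proof}

For $m=1$, the regular part of $f_{n+1}$ has the density $\int f_n(ds')\,p^0(s'-s)$. So (i) also implies the uniform convergence considered in \cite{SV} whenever $p^0$ is bounded on $[0,\Delta]$.

\section{The number of stationary regimes}\label{appB}

In this appendix (\ref{new}) is not assumed.

\begin{lemma}\label{dom}
Let a spike occur at time $0$, with any state of the line. For every Borel set $B\subset(0,\infty)$, the probability of a spike in $B$ is at most $\int_Bv$. Consequently, any $k$ consecutive ISIs have a joint density at most $v(x_1)\cdots v(x_k)$. The same holds for consecutive differences of the sequence $0=\tau_0<\tau_1<\dots$, where $\tau_1,\tau_2,\dots$ are the times of the subsequent accepted spikes.
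\end{lemma}

\begin{proof}
To the $j$-th input after $0$ attach the time at which the neuron would fire if it were at rest just before this input and were not inhibited. This time has the PDF $(p^{in})^{*j}*q$. Every actual spike ends a successful trial, so it occurs at one of these times. Summing over $j$ gives the first claim. The others follow by conditioning at successive spikes, or at successive accepted spikes. There are infinitely many of the latter, because the first spike after a return is accepted.
\end{proof}

We use Doeblin's theorem in the following form \cite[Ch.~V, \S\S5--6]{Doob}. Suppose there are a finite nonzero measure $\mu$, an integer $n$ and $\eta>0$ such that $\mu(B)\le\eta$ implies $K^n(\s,B)\le1-\eta$ for all $\s$. Then there are finitely many disjoint absorbing sets $E_1,\dots,E_J$, $J\ge1$, carrying stationary laws $f^{(1)},\dots,f^{(J)}$, and every stationary law is a mixture of these. From any state the chain almost surely enters some $E_i$. The time average of a bounded measurable function then converges almost surely to its $f^{(i)}$-integral.

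Applied to an indicator function, the last statement shows that every nonempty absorbing set has full measure for some $f^{(i)}$.

\begin{proof}[Proof of Theorem \ref{all}]
(i) Let $\mu_0=\delta_\oo$. For $k\ge1$, let $\mu_k$ be the image of the measure $v(x_1)\cdots v(x_k)\,dx$ on $\{x_i>0,\ x_1+\dots+x_k<\Delta\}$ under the map
\[
\Gamma(x_1,\dots,x_k)=\{\Delta,\ \Delta-x_1,\ \dots,\ \Delta-x_1-\dots-x_k\}.
\]
The mass of $\mu_k$ is $V_k$. Define
\[
\mu(B)=\sum_{k\ge0}\int\mu_k(d\mathbf r)\ \#\{\s\in B:\ \s\subset\mathbf r\}.
\]
This measure has mass at most $\sum_k2^{k+1}V_k<\infty$.

By Lemma \ref{dom}, $I_1+\dots+I_n\ge\Delta$ except with probability at most $V_n$. On this event all initial impulses have left the line. Then $\s_n\subset\Gamma(I_n,\dots,I_{n-k+1})$, where $k<n$ is the largest integer with $I_n+\dots+I_{n-k+1}<\Delta$; for $k=0$ this set is $\oo$. Summing over $k$ and using Lemma \ref{dom} again, we obtain
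\[
K^n(\s,B)\le V_n+\mu(B).
\]
Doeblin's theorem applies with $\eta=\frac13$ and any $n$ with $V_n\le\frac13$.

To bound $J$, start the chain in $E_i$. The state after the spike at $\tau_n$ lies in $E_i$ almost surely. Except with probability at most $V_n$ we have $\tau_n\ge\Delta$. This state then equals $\Gamma(\tau_n-\tau_{n-1},\dots,\tau_{n-k+1}-\tau_{n-k})$ for some $k<\min(m,n)$. By Lemma \ref{dom},
\[
1\le V_n+\sum_{k<m}\mu_k(E_i).
\]
Let $n\to\infty$ and sum over the disjoint sets $E_i$. This gives (\ref{J}).

For a bin $B$, the variables $\mathbf 1\{I_{n+1}\in B\}-\int_Bp(t|\s_n)\,dt$ are bounded martingale differences, so their averages tend to zero almost surely. The averages of $\int_Bp(t|\s_n)\,dt$ converge to the $f^{(i)}$-integral of this function when the chain enters $E_i$. This proves the statement about histograms.

(ii) For $m=1$ we have $M=1$. Until the impulse in the line returns, the neuron fires as if it had no feedback. So the chain reaches $\oo$ almost surely from any state. Its return time to $\oo$ is distributed as $\mathcal N=\min\{n:\sigma_n>\Delta\}$, with $\sigma_n$ as in (\ref{simple}). Since $p^0\le v$, we have $c_n=\Prob(\mathcal N>n)\le V_n$. Hence $\sum_nc_n<\infty$, and (\ref{series}) follows as in Appendix \ref{appA}.

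We claim that $\Prob(\mathcal N=n)>0$ if and only if $(n-1)\ell<\Delta<nL$. Necessity is clear, because $\sigma_j$ has no atoms for $j\ge1$. For sufficiency, choose points $0<x\le y$ of the support of $p^0$ with $(n-1)x<\Delta<ny$. Let $j\ge0$ be the least integer with $(n-j)x+jy>\Delta$. Take $n-j$ intervals equal to $x$, followed by $j$ intervals equal to $y$. Their total exceeds $\Delta$. The sum of the first $n-1$ is below $\Delta$: for $j=0$ by the choice of $x$, and for $j\ge1$ because it is at most $\Delta-x$. Both strict inequalities persist in a neighbourhood of positive probability, which proves the claim.

The possible values of $\mathcal N$ are therefore consecutive integers. Their greatest common divisor exceeds one only if there is a single value $k\ge2$. By the claim, this happens exactly when $(k-1)L\le\Delta\le k\ell$. In that case, for $f_0=\delta_\oo$, the sequence $f_n(\{\oo\})$ takes each of the values 0 and 1 infinitely often, and there is no convergence.

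Otherwise $\mathcal N$ is aperiodic, and the discrete renewal theorem \cite[Ch.~XIII]{Feller} gives $f_n(\{\oo\})\to1/\Ex\mathcal N=a$ for every $f_0$. Decomposing by the last visit to $\oo$, we have
\[
f_n=\sum_{j=0}^nf_{n-j}(\{\oo\})\,\pi_j+r_n ,
\]
where the mass of $r_n$ is the probability of no visit up to step $n$, and tends to zero. By dominated convergence, $f_n\to a\sum_j\pi_j=f$ in total variation.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bacci} A. Bacci, J. R. Huguenard, D. A. Prince, Functional autaptic neurotransmission in fast-spiking interneurons: a novel form of feedback inhibition in the neocortex, J. Neurosci. 23 (2003) 859--866.
\bibitem{Deleuze} C. Deleuze et al., Strong preference for autaptic self-connectivity of neocortical PV interneurons facilitates their tuning to $\gamma$-oscillations, PLoS Biol. 17 (2019) e3000419.
\bibitem{Manseau} F. Manseau et al., Desynchronization of neocortical networks by asynchronous release of GABA at autaptic and synaptic contacts from fast-spiking interneurons, PLoS Biol. 8 (2010) e1000492.
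\bibitem{Maimon} G. Maimon, J. A. Assad, Beyond Poisson: increased spike-time regularity across primate parietal cortex, Neuron 62 (2009) 426--440.
\bibitem{VK} A. K. Vidybida, K. G. Kravchuk, Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI probability density, BioSystems 112 (2013) 224--232.
\bibitem{VS} A. Vidybida, O. Shchur, Relation between firing statistics of spiking neuron with delayed fast inhibitory feedback and without feedback, Fluct. Noise Lett. (2018), arXiv:1712.00359.
\bibitem{SV} O. Shchur, A. Vidybida, Distribution of interspike intervals of a neuron with inhibitory autapse stimulated with a renewal process, arXiv:2110.11161.
\bibitem{Foss} J. Foss, A. Longtin, B. Mensour, J. Milton, Multistability and delayed recurrent loops, Phys. Rev. Lett. 76 (1996) 708--711.
\bibitem{MaWu} J. Ma, J. Wu, Multistability in spiking neuron models of delayed recurrent inhibitory loops, Neural Comput. 19 (2007) 2124--2148.
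\bibitem{Klinshov} V. Klinshov, L. L\"ucken, D. Shchapin, V. Nekorkin, S. Yanchuk, Multistable jittering in oscillators with pulsatile delayed feedback, Phys. Rev. Lett. 114 (2015) 178103.
\bibitem{Costa} M. Costa, C. Graham, L. Marsalle, V. C. Tran, Renewal in Hawkes processes with self-excitation and inhibition, arXiv:1801.04645.
\bibitem{Cattiaux} P. Cattiaux, L. Colombani, M. Costa, Limit theorems for Hawkes processes including inhibition, arXiv:2109.07126.
\bibitem{Vif} A. K. Vidybida, Relation between firing statistics of spiking neuron with instantaneous feedback and without feedback, Fluct. Noise Lett. 14 (2015) 1550034.
\bibitem{Grimsmo} A. L. Grimsmo, Time-delayed quantum feedback control, Phys. Rev. Lett. 115 (2015) 060402.
\bibitem{Doob} J. L. Doob, Stochastic Processes, Wiley, 1953.
\bibitem{Feller} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. I, 3rd ed., Wiley, 1968.
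\end{thebibliography}

\end{document}
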